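\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Bb}{\mathbb B}
\newcommand{\Oc}{\mathcal O}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\large\bf Optimality of short extremals for linear stochastic evolution equations with a compact noise control operator}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the equation $dX=(AX+B\nu)\,dt+D\nu\,dW$ on a Hilbert space, where $B$ is bounded and $D$ is compact. The running cost is $|\nu|^2$. The terminal cost may be nonconvex, but has a bounded Hessian and satisfies a uniform Legendre condition. We determine the operators $D$ for which the maximum principle is then always sufficient on short horizons. They are those for which the price of rank-one noise is the square of a Hilbert norm and no noise is cheaper than the sum of its rank-one parts. For every other compact $D$ we construct a smooth terminal cost of the above kind such that, for all $A$ and $B$, all sufficiently short horizons and all initial states, there are extremals of arbitrarily large cost. These extremals satisfy Peng's condition strictly and have a coercive second variation.
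\end{abstract}

{\bf MSC 2020:} 93E20, 60H15, 49K45.

{\bf Keywords:} Stochastic evolution equation, maximum principle, Legendre condition, sufficient conditions for optimality, convex integration.

\section{Introduction}

Let the state $X$ obey the linear stochastic evolution equation (SEE)
\begin{equation}\label{see}
\begin{cases}
dX(t)=(AX(t)+B\nu(t))\,dt+D\nu(t)\,dW(t),\quad t\in(0,T],\\
X(0)=x_0,
\end{cases}
\end{equation}
and let the control $\nu(\cdot)$ be charged the cost
\begin{equation}\label{cost}
J(\nu)=\E\int_0^T|\nu(t)|^2\,dt+\E\,\phi(X(T)).
\end{equation}
Al-Hussein \cite[Example 3.3]{Al} illustrates his maximum principle with this problem. He takes an \emph{extremal}, that is, a control which minimizes the Hamiltonian along its own adjoint process, and states that it is optimal, without assuming that $\phi$ is convex. His theorem gives only a necessary condition, so one may ask when this last step is valid.

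The natural setting for the question is a short horizon together with the Legendre condition $2+D^*\nabla^2\phi\,D\ge c>0$. In the classical calculus of variations, the strengthened Legendre condition makes short extremal arcs minimizing. In (\ref{see})--(\ref{cost}) short extremals are likewise optimal if $D=0$ or if $\phi$ is quadratic. We shall see that in general the answer depends on an algebraic property of $D$, and we identify this property for all compact $D$. It holds when the noise or the state is one-dimensional. It fails for the controlled heat equation of \cite[Remark 3.4]{Al}, and even for $dX=\nu\,dW$ with a scalar control and a planar Brownian motion. Whenever it fails, a suitable $\phi$ has extremals of arbitrarily large cost on every short horizon.

Let us compare this with earlier work. The sufficient maximum principles of \cite{Zhou}, \cite{Al2} and, recently, \cite{LW} assume a convex terminal cost. The verification theorem of \cite{SW} needs no convexity, but uses the value function. Peng's maximum principle \cite{Peng}, extended to SEEs in \cite{DM}, \cite{FHT}, \cite{LZ}, and the second order conditions of \cite{BS}, \cite{FZ} are further necessary conditions. Our non-optimal extremals satisfy both Peng's inequality and the positivity of the second variation with a uniform margin. For indefinite quadratic costs, the role of uniform convexity of $J$ is known from \cite{SLY}, \cite{SXY}, \cite{Lu}. The positive half of our theorem, which is the easy half, follows that point of view.

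Extremals solve a coupled forward-backward system whose diffusion depends on $Z$. The small-time theory in \cite{FI} covers it, in finite dimensions, when $\|D\|^2\sup\|\nabla^2\phi\|<2$; see \cite{MWZZ} for finer scalar results. The example in \cite{FI} showing that such a bound is needed has a singular algebraic equation for $Z$. The Legendre condition excludes this degeneracy, and the non-uniqueness found here occurs even in the presence of a smooth decoupling field.

The closest result in spirit is the theorem of M\"uller and \v Sver\'ak \cite{MS} on wild critical points of strongly quasiconvex integrals; see also \cite{Sz}. From it we take the idea of placing a four-point configuration in the graph of a gradient and then correcting approximate solutions repeatedly. That configuration is due to Scheffer \cite{Sch}, Aumann and Hart \cite{AH} and Tartar \cite{Ta}, among others. We also use the ``crushed ice'' effect of Rauch and Taylor \cite{RT}: many tiny discs can screen a Brownian motion. A main step below is to show that every bad operator $D$ reduces to one of these two planar models.

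Section 2 sets up the problem. The main theorem is stated and illustrated in Section 3, and proved in Section 4.

\section{Statement of the problem}

Let $H$, $K$, $\Oc$ be real separable Hilbert spaces. Let $W$ be a cylindrical Wiener process on $K$ with completed natural filtration $(\mathcal F_t)_{t\ge0}$; in \cite{Al}, $K=H$. The Hilbert--Schmidt operators from $K$ to $H$ form the space $L_2(K,H)$, with norm $\|\cdot\|_2$ and inner product $\ip{\cdot,\cdot}_2$. Operators on $H$ act on it by composition. We write $x\otimes k$ for the operator $\ip{k,\cdot}x$, and identify a scalar with that multiple of the identity. For random variables and processes, $\|\cdot\|$ is the $L^2$ norm.

Throughout, $A$ generates a $C_0$-semigroup $S(\cdot)$ on $H$, the operator $B:\Oc\to H$ is bounded, and
\[
D:\Oc\to L_2(K,H)\quad\text{is linear and compact.}
\]
Compactness is automatic if $\dim\Oc<\infty$. The admissible controls are all progressively measurable square-integrable $\Oc$-valued processes on $[0,T]$. They form a Hilbert space $\mathcal U$, and the problem is to minimize (\ref{cost}) over $\mathcal U$.

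\begin{definition}
A function $\phi\in C^2(H)$ with bounded Hessian is a \emph{Legendre cost} if, for some $c\in(0,2)$,
\begin{equation}\label{leg}
2|\nu|^2+\ip{\nabla^2\phi(x)D\nu,D\nu}_2\ge c|\nu|^2\qquad(x\in H,\ \nu\in\Oc).
\end{equation}
\end{definition}

The mild solution of (\ref{see}) has terminal value $X^\nu(T)=S(T)x_0+L\nu$, where
\[
L\nu=\int_0^TS(T-t)B\nu(t)\,dt+\int_0^TS(T-t)D\nu(t)\,dW(t).
\]
We shall compare $L$ with $L_0\nu=\int_0^TD\nu\,dW$. Put
\[
r(h)=\sqrt h\,\sup_{t\le h}\|S(t)B\|+\sup_{t\le h}\|(S(t)-1)D\|.
\]

\begin{lemma}\label{short}
We have $r(h)\to0$ as $h\to0$. If $\nu\in\mathcal U$ vanishes outside $[s,T]$, then $\|(L-L_0)\nu\|\le r(T-s)\|\nu\|$.
\end{lemma}
\begin{proof}
The semigroup is strongly continuous on $L_2(K,H)$ and $D$ is compact, which gives the first claim. The second follows from the Cauchy--Schwarz inequality and the It\^o isometry.
\end{proof}

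\section{Sufficiency of the maximum principle}

The Hamiltonian is $\mathcal H(\nu,y,z)=|\nu|^2+\ip{B\nu,y}+\ip{D\nu,z}_2$, and the adjoint equation is
\[
-dY=A^*Y\,dt-Z\,dW,\qquad Y(T)=\nabla\phi(X^\nu(T)).
\]
If $Y(T)=\E Y(T)+\int_0^T\zeta\,dW$, its mild solution is
\[
Y(t)=S^*(T-t)\E[Y(T)|\mathcal F_t],\qquad Z(t)=S^*(T-t)\zeta(t).
\]
Hence $B^*Y+D^*Z=L^*Y(T)$. A control is an \emph{extremal} if $\nu=-\frac12(B^*Y+D^*Z)$, which is the minimizer of $\mathcal H$. (The minus sign is missing in \cite[Example 3.3]{Al}.) Equivalently,
\begin{equation}\label{ext}
2\nu+L^*\nabla\phi(X^\nu(T))=0,
\end{equation}
which says that the G\^ateaux derivative of $J$ vanishes at $\nu$.

The second adjoint process of this problem is
\[
P(t)=\E[S^*(T-t)\nabla^2\phi(X^\nu(T))S(T-t)\,|\,\mathcal F_t].
\]
Peng's condition and the second order necessary condition are the cases $c_1=0$ of the following two inequalities. The first is required for all $v\in\Oc$, a.e.\ and a.s., and the second for all $v\in\mathcal U$:
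\begin{gather}
\mathcal H(\nu(t)+v,Y(t),Z(t))-\mathcal H(\nu(t),Y(t),Z(t))+\tfrac12\ip{P(t)Dv,Dv}_2\ge c_1|v|^2,\label{peng}\\
\frac{d^2}{d\lambda^2}J(\nu+\lambda v)\Big|_{\lambda=0}=2\|v\|^2+\E\ip{\nabla^2\phi(X^\nu(T))Lv,Lv}\ge c_1\|v\|^2.\label{second}
\end{gather}

Let $\Sigma_\nu=(D\nu)(D\nu)^*$ denote the covariance produced by $\nu\in\Oc$.

\begin{definition}\label{euc}
The operator $D$ is \emph{Euclidean} if there is a Hilbert space $V$, continuously embedded in $H$ (and hence separable), such that:
\begin{itemize}
\item[(E1)] $D\nu\in L_2(K,V)$ and $\|D\nu\|_{L_2(K,V)}\le|\nu|$ for every $\nu\in\Oc$;
\item[(E2)] for every $x\in V$ there is $\nu\in\Oc$ with $\Sigma_\nu=x\otimes x$ and $|\nu|=|x|_V$.
\end{itemize}
\end{definition}

For $x\ne0$, the equality $\Sigma_\nu=x\otimes x$ means that $D\nu=x\otimes k$ with $|k|=1$. So for Euclidean $D$,
\begin{equation}\label{price}
|x|_V=\min\{|\nu|:\Sigma_\nu=x\otimes x\},
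\end{equation}
where both sides are read as $+\infty$ if $x\notin V$.

We can now state the dichotomy.

\begin{theorem}\label{main}
Let $D:\Oc\to L_2(K,H)$ be compact.

{\rm(i)} Suppose that $D$ is Euclidean. For every Legendre cost $\phi$ and all $A,B$ there is $T_0>0$ such that, for $0<T\le T_0$ and $x_0\in H$, the functional $J$ is strongly convex. There is then exactly one extremal, and it is optimal.

{\rm(ii)} Suppose that $D$ is not Euclidean. There is a Legendre cost $\phi$, which is a $C^\infty$ function of finitely many coordinates with bounded derivatives of each order $\ge2$, with the following property. For all $A,B$ there are $T_0,c_1>0$ such that, for $0<T\le T_0$ and $x_0\in H$:
\begin{itemize}
\item[\rm(a)] $J(\nu)-c_1\|\nu\|^2$ is bounded below on $\mathcal U$;
\item[\rm(b)] there are distinct extremals $\nu_a$, $a\in\R^2$, with $J(\nu_a)\to\infty$ as $|a|\to\infty$;
\item[\rm(c)] every $\nu_a$ satisfies {\rm(\ref{peng})} and {\rm(\ref{second})}.
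\end{itemize}
\end{theorem}

\begin{example}
If $\dim K=1$, then $D$ is Euclidean: take for $V$ its range with the quotient norm. If $\dim H=1$ and $D\ne0$, then $D$ is Euclidean with $|x|_V=|x|/\|D\|$.

In \cite[Remark 3.4]{Al}, $H=K=\Oc=L^2(\R^d)$, $A=\frac12\Delta$, $B=1$ and $D\nu=\ip{\nu,h}\mathcal Q^{1/2}$, with $\mathcal Q$ nuclear and positive definite. Let $h\ne0$. No $\Sigma_\nu$ has rank one, so (E2) forces $V=\{0\}$ and (E1) fails. Thus part (ii) applies. The same argument covers $dX=\nu\,dW$ in $\R^n$, $n\ge2$, with scalar $\nu$.

Invertibility of $D$ does not help. Let $H=K=\R^2$, $\Oc=\R^4$, $\lambda>0$ and
\[
D\nu=\begin{pmatrix}\nu_1&\lambda\nu_2\\ \lambda\nu_3&\nu_4\end{pmatrix}.
\]
The square of the right side of (\ref{price}) is $\min\{x_1^2+\lambda^{-2}x_2^2,\ \lambda^{-2}x_1^2+x_2^2\}$. This is a quadratic form only for $\lambda=1$. So part (i) applies for $\lambda=1$, and part (ii) for every other $\lambda$.
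\end{example}

\begin{remark}
If $A=0$ and $B=0$, then $r\equiv0$ and the proof works for every $T$. For the cost in (ii), It\^o's formula gives $J(\nu)\ge\phi(x_0)+\frac c2\|\nu\|^2$. So $\nu=0$ is the unique optimal control, the value function is $\phi$, and $\nabla\phi$ is a smooth Lipschitz decoupling field. The Hamiltonian system nevertheless has a continuum of square-integrable solutions.
\end{remark}

\begin{remark}
Compactness cannot be omitted in (i). Let $H=\Oc=L^2(\R,w\,dx)$, where $w=1$ on $(-\infty,0)$ and $w=4$ on $[0,\infty)$, and let $S$ be the right shift. Take $K=\R$, $D=1$, $B=0$, $x_0=0$ and $\phi(x)=-\frac12|x|^2$. Then (E1), (E2) and (\ref{leg}) hold, and $0$ is an extremal. But for every $T$ the control $\nu(t)=1_{(t-T,0)}$ has $J(\nu)=-\|\nu\|^2<J(0)$.
\end{remark}

\section{Proofs}

Almost all the work concerns part (ii). Lemmas \ref{reduce} and \ref{geom} extract a planar structure from a non-Euclidean $D$. Lemmas \ref{models} and \ref{decrease} construct the cost and a Lyapunov function for the terminal condition. Lemmas \ref{correct} and \ref{iterate} produce the extremals.

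\begin{lemma}\label{reduce}
If $D$ is not Euclidean, then $\Pi D$ is not Euclidean for some orthogonal projection $\Pi$ of finite rank on $H$.
\end{lemma}
\begin{proof}
Let $\Pi_n\uparrow1$ be such projections, and suppose that each $\Pi_nD$ is Euclidean, with space $V_n$. By (\ref{price}),
\[
|\Pi_nx|_{V_n}=\min\{|\nu|:\Pi_n\Sigma_\nu\Pi_n=\Pi_nx\otimes\Pi_nx\}.
\]
This increases with $n$. Call the limit $|x|_V$, and let $V$ be the subspace on which it is finite.

For $x\in V$, the minimizers have a weak cluster point $\nu$. Compactness of $D$ gives $\Sigma_\nu=x\otimes x$. Thus $\nu$ is feasible for every $n$, and $|\nu|=|x|_V$. This proves (E2), and also $|x|\le\|D\||x|_V$. The norm $|\cdot|_V$ satisfies the parallelogram law. It is complete because it is lower semicontinuous on $H$ and dominates a multiple of $|\cdot|$. Finally, (E1) follows by monotone convergence.
\end{proof}

Let $N\subset\Oc$ be a finite-dimensional subspace on which $D$ is injective, and let $P_{N^\perp}$ be the orthogonal projection onto $N^\perp$. We call $N$ \emph{attainable} if for every $\delta>0$ there are $\varepsilon>0$ and a symmetric finite-rank operator $\Gamma$ on $H$ such that
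\begin{equation}\label{att}
\begin{gathered}
Q:=\varepsilon^{-1}(2+D^*\Gamma D)\quad\text{satisfies}\\
Q\ge\delta^{-1}P_{N^\perp}-\delta,\qquad \ip{Q\nu,\nu}\le\delta|\nu|^2\quad(\nu\in N).
\end{gathered}
\end{equation}
We shall use the following consequence of Young's inequality. If $E$ is bounded and self-adjoint on $\Oc$ and $\kappa>0$, then
\begin{equation}\label{young}
\ip{E\nu,\nu}\ge2\kappa|\nu|^2\ \text{ on }N\quad\Longrightarrow\quad E+\delta^{-1}P_{N^\perp}\ge\kappa
\end{equation}
for all $\delta$ below a threshold that depends only on $\kappa$ and a bound for $\|E\|$.

\begin{lemma}\label{geom}
Suppose that $D$ is not Euclidean. There are an attainable $N$ and a bounded linear map $\pi:H\to\R^2$ such that $G=\pi D$ is injective on $N$ and one of the following holds.
\begin{itemize}
\item[\rm(I)] $(G\nu)(G\nu)^*$ is a multiple of the identity for every $\nu\in N$, and equals the identity for some $\nu_1\in N$.
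\item[\rm(II)] $(G\nu)(G\nu)^*$ is diagonal for every $\nu\in N$, and $G\nu_j=e_j\otimes k_j$ for some $\nu_j\in N$ and unit vectors $k_j\in K$, $j=1,2$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma \ref{reduce} we may assume $\dim H<\infty$, since $\Gamma$ and $\pi$ can be extended by zero from $\Pi H$ to $H$.

Let $\mathcal C(N)$ be the convex cone generated by $\{\Sigma_\nu:\nu\in N\}$. It is closed, because $\tr\Sigma_\nu$ is bounded away from zero on the unit sphere of $N$. If it contains $x\otimes x$, then $x\otimes x=\Sigma_\nu$ for some $\nu\in N$, since every summand must be a multiple of $x\otimes x$. Call a cone \emph{full} if it consists of all positive semidefinite operators with range in some subspace of $H$, possibly $\{0\}$.

\emph{Step 1: some attainable $N$ has a cone that is not full.}
For a positive trace-class operator $\rho$ on $\Oc$, define the symmetric operator $\mathcal T\rho$ on $H$ by $\tr(\Gamma\,\mathcal T\rho)=\tr(D^*\Gamma D\rho)$ for all symmetric $\Gamma$. Then $\mathcal T\rho\ge0$ and $\mathcal T(\nu\otimes\nu)=\Sigma_\nu$. Since $D$ is compact, $\mathcal T$ is weak-$*$ continuous. Therefore
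\[
\mu(\Sigma)=\min\{\tr\rho:\rho\ge0,\ \mathcal T\rho=\Sigma\}
\]
is attained, and is sublinear, on the cone of all $\mathcal T\rho$.

Take a relative interior point $\Sigma^0$ of this cone and a subgradient $R$ of $\mu$ there. Thus $\tr(R\Sigma)\le\mu(\Sigma)$, with equality at $\Sigma^0$. As $\mu(\Sigma_\nu)\le|\nu|^2$, we get $1-D^*RD\ge0$. By compactness, the kernel $N$ of this operator is finite-dimensional and the operator is coercive on $N^\perp$. So $N$ is attainable, with $\Gamma=-2R$ and $\varepsilon$ small. A minimizer $\rho$ for $\Sigma^0$ satisfies $\tr((1-D^*RD)\rho)=0$. Its range therefore lies in $N$, and $\Sigma^0\in\mathcal C(N)$.

Suppose that $\mathcal C(N)$ is full, with subspace $V$. Every $\Sigma_\nu$, $\nu\in\Oc$, is dominated by a multiple of $\Sigma^0$, so every $D\nu$ has range in $V$. For $x\in V$ there is $\nu\in N$ with $\Sigma_\nu=x\otimes x$, and then $|\nu|^2=\ip{Rx,x}$. Hence $|x|_V^2=\ip{Rx,x}$ defines a norm satisfying (E1) and (E2), a contradiction.

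\emph{Step 2: passing to a face.}
Let $N$ be attainable, and let $E=D^*\Gamma'D$, with $\Gamma'$ symmetric, be nonnegative as a form on $N$. We claim that the subspace $N'=\{\nu\in N:\ip{E\nu,\nu}=0\}$ is attainable. Given $\delta$, choose $s$ so large that $sE-\delta^{-1}P_{N'^\perp}$ is nonnegative as a form on $N$. By (\ref{young}), for some $\delta_1\le\delta/2$,
\[
sE-\delta^{-1}P_{N'^\perp}+\delta/2+\delta_1^{-1}P_{N^\perp}\ge0.
\]
If $Q$ satisfies (\ref{att}) for $(N,\delta_1)$, then $Q+sE$ satisfies it for $(N',\delta)$.

\emph{Step 3: a minimal cone.}
Choose an attainable $N$ of least dimension such that $\mathcal C=\mathcal C(N)$ is not full. By Step 2 and the supporting hyperplane theorem, every relative boundary point of $\mathcal C$ lies in a full subcone of $\mathcal C$.

If $\mathcal C$ is a ray, its generator $\Sigma$ has rank at least two. Choosing $\pi$ with $\pi\Sigma\pi^*=1$ gives (I).

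Otherwise the span of $\mathcal C$ contains a nonzero traceless direction. A line in that direction through a point of $\mathcal C$ meets $\mathcal C$ in a compact segment, so $\mathcal C$ is the convex hull of its relative boundary. Hence $\mathcal C$ is generated by the operators $x\otimes x$ with $x$ in
\[
\Xi=\{x:x\otimes x\in\mathcal C\}.
\]
This set is a closed union of lines. It is not a subspace, since $\mathcal C$ is not full, and so it is not convex. Thus there are $x_1,x_2\in\Xi$, necessarily independent, such that the open segment between them misses $\Xi$.

The operator $\Sigma=x_1\otimes x_1+x_2\otimes x_2$ lies in no full subcone of $\mathcal C$, so it is a relative interior point. Consequently all elements of $\mathcal C$ have range in the span of $x_1,x_2$. Choose $\pi$ with $\pi x_j=e_j$. Then $(\pi x)_1(\pi x)_2\le0$ on $\Xi$. The linear functional $\Sigma'\mapsto(\pi\Sigma'\pi^*)_{12}$ is thus nonpositive on $\mathcal C$ and vanishes at the relative interior point $\Sigma$. It vanishes on all of $\mathcal C$, which gives (II).
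\end{proof}

Fix $N,\pi,G$ as in Lemma \ref{geom}. Identify $\R^2$ with $\mathbb C$, so that $\ii$ is the rotation by a right angle. Write $z=(u,y)\in\R^2\times\R^2$ and $\ip z=(1+|z|^2)^{1/2}$. Let $\Bb(p,s)$ denote a closed disc. Define elements of $L_2(K,\R^4)$ by
\[
\theta_1=(G\nu_1,0)\ \text{ in case (I)},\qquad
\theta_j=(e_j,4\ii e_j)\otimes k_j,\ j=1,2,\ \text{ in case (II)}.
\]
In both cases
\begin{equation}\label{limitmove}
\theta_j=(G\nu_j,\zeta_j)\quad\text{with }\nu_j\in N,\quad G^*\zeta_j\perp N.
\end{equation}
To check this in case (II), let $\nu\in N$ and write $G\nu=e_1\otimes w_1+e_2\otimes w_2$. Diagonality for $\nu$ and $\nu+\nu_1$ gives $\ip{k_1,w_2}=0$. In the same way $\ip{k_2,w_1}=0$.

A \emph{model increment} is a random vector $M=\sum_j\int_0^\infty\alpha_j\theta_j\,dW$, where the $\alpha_j$ are indicators of disjoint progressive sets of finite measure. Thus in case (I), $u$ may run as a planar Brownian motion while $y$ stays fixed. In case (II), $u$ may run as a linear Brownian motion parallel to either axis while $y-4\ii u$ stays fixed.

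We call $\psi\in C^\infty(\R^2)$ a \emph{well function} if it has the following properties.
\begin{itemize}
\item $\nabla\psi(0)=0$, and the derivatives of each order $\ge2$ are bounded. We put $\Theta=\sup\|\nabla^2\psi\|$.
\item $\Delta\psi\ge1$ in case (I), and $\partial_{11}\psi,\partial_{22}\psi\ge\frac12$ in case (II).
\item There are $\ell\in(0,\frac14]$ and a nonempty locally finite set of centres $p$, with $|p|\ge1$, such that the \emph{wells} $\Bb(p,2\ell|p|)$ are disjoint and $\nabla^2\psi$ is a constant matrix $\Psi_p\ge1$ on each of them.
\end{itemize}
For such $\psi$ put $\varrho(z)=y-\nabla\psi(u)$ and
\[
\mathcal K=\{z:\varrho(z)=0\text{ and $u$ lies in a well}\},
\]
\[
f_p(z)=\log\Big(1+\frac{10|\varrho(z)|}{\ell|p|}\Big)+\frac{\operatorname{dist}(u,\Bb(p,\ell|p|))^2}{\ell^2|p|^2}.
\]
On $\{f_p\le1\}$, the point $u$ lies in the well of $p$, and $|p|^2/4\le\ip z^2\le7\Theta^2|p|^2$. Define
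\[
F(z)=\begin{cases}\min\{\ip z^2,\ 8\Theta^2|p|^2f_p(z)\}&\text{if }f_p(z)<1\text{ for some }p,\\ \ip z^2&\text{otherwise.}\end{cases}
\]
Near $\{f_p=1\}$ we have $F=\ip z^2$. It follows that $F$ is continuous and that, with $C$ depending on $\psi$ and $\ell$,
\begin{equation}\label{lip}
0\le F(z)\le\ip z^2,\qquad|F(z)-F(z')|\le C(\ip z+\ip{z'})|z-z'|.
\end{equation}

\begin{lemma}\label{models}
In each of the cases {\rm(I)} and {\rm(II)} there are a well function $\psi$ and a constant $C$ such that every $z\in\R^4$ admits a model increment $M$ with
\[
\E F(z+M)\le\tfrac14\ip z^2,\qquad\E|M|^2\le C\ip z^2.
\]
\end{lemma}
\begin{proof}
Fix a smooth radial $\chi:\R^2\to[0,1]$ which equals $1$ on $\Bb(0,2)$ and vanishes outside $\Bb(0,3)$.

\emph{Case} (I). Let $g$ be the smooth radial solution of $\Delta g=\chi$ with $g(0)=0$. It equals $|u|^2/4$ for $|u|\le2$ and has the form $\beta\log|u|+\beta'$ for $|u|\ge3$. Let $m$ be a large integer and $\ell=m^{-3}$. The centres are the $m$-th roots of unity multiplied by $2^k$, $k\ge1$. For a centre $p$ put $s=|p|/(2m)$ and
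\[
w_p(u)=s^2\Big[g\Big(\frac{u-p}{\ell|p|}\Big)-g\Big(\frac{u-p}s\Big)-\beta\log\frac s{\ell|p|}\Big].
\]
The $w_p$ are supported in the disjoint discs $\Bb(p,3s)$, and $\Delta w_p\ge-1$. So $\psi=\frac12|u|^2+\sum_pw_p$ is a well function with $\Theta=O(m^4)$. On the well of $p$,
\[
\nabla\psi(u)=p+\tfrac12(1+m^4/4)(u-p).
\]

Given $z=(u,y)$, choose $R=2^k$ with $2\ip z\le R<4\ip z$. Let $p_1,\dots,p_m$ be the centres of modulus $R$. By the last formula, there are points $a_j$ with $\nabla\psi(a_j)=y$ and $|a_j-p_j|\le12Rm^{-4}$. For $u'\in\Bb(a_j,Rm^{-16})$ we have
\[
F(u',y)\le80\,\Theta^3R^2m^{-13}=O(R^2/m).
\]
Run a planar Brownian motion from $u$ until it hits one of these $m$ discs or the circle of radius $2R$ about $0$. This defines $M$, with $|M|\le3R$. If $\alpha$ is the probability of stopping on the large circle, then
\[
\E F(z+M)\le(O(1/m)+5\alpha)R^2.
\]
It remains to show that $\alpha\to0$ as $m\to\infty$, uniformly in $z$.

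Rescale so that $R=1$, and put $h(x)=\frac1m\sum_j\log|x-a_j|$. For $|x|\le\frac12$ and for $|x|=2$,
\[
h(x)=\tfrac1m\log|x^m-1|+O(m^{-4}).
\]
So $h(u)=o(1)$, and $h=\log2+o(1)$ on the large circle. If $|x-a_j|=m^{-16}$, then $|x-a_l|\ge(1-7m^{-3})|p_j-p_l|$ for $l\ne j$. Since $\prod_{l\ne j}|p_j-p_l|=m$, this gives $h(x)\ge-16m^{-1}\log m$. The function $h$ is harmonic away from the $a_j$, so optional stopping yields
\[
o(1)\ge\alpha(\log2+o(1))-16m^{-1}\log m.
\]
Thus $\alpha\to0$ uniformly, and it suffices to fix $m$ large.

\emph{Case} (II). Put $b_1=(3,-1)$, $b_2=(1,3)$, $b_3=(-3,1)$ and $b_4=(-1,-3)$, so that $b_{j+1}=\ii b_j$. Choose a smooth convex $f\ge0$ on $\R$ which vanishes on $(-\infty,\frac32]$ and has $f(3)=f'(3)=1$ and $f''(3)>0$. For large $n$, the function
\[
q(u)=f(u_1)\big(1+13(u_2+1)+n(u_2+1)^2\big)
\]
is convex in each variable and has a positive definite Hessian at $b_1$. It vanishes near $b_2,b_3,b_4$, and $\nabla q(b_1)=(1,13)=4\ii b_1-b_1$. Hence $q_0(u)=\sum_{j=0}^3q(\ii^ju)$ is convex in each variable, vanishes on $\Bb(0,\frac32)$, and satisfies
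\begin{equation}\label{jets}
\nabla q_0(b_j)=4\ii b_j-b_j,\qquad\nabla^2q_0(b_j)>0.
\end{equation}

We modify $q_0$ three times, without changing (\ref{jets}).
\begin{itemize}
\item Let $\vartheta$ be smooth and convex, zero on $\Bb(0,\frac72)$, with a bounded Hessian that is positive definite outside this disc. For large $n_1$, the function $q_1=\chi(u/2)q_0+n_1\vartheta$ is convex in each variable and has a bounded Hessian.
\item Multiply $q_1$ by $\chi_1(n_2^{-1}\log|u|)$, where $\chi_1:\R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. Since $|q_1|\le C|u|^2$ and $|\nabla q_1|\le C|u|$, the Hessian of the product is $\chi_1\nabla^2q_1+O(1/n_2)$.
\item Using the cutoffs $\chi((u-b_j)/s)$, replace the result near each $b_j$ by its second order Taylor polynomial. The Hessian changes by $O(s)$.
\end{itemize}
For large $n_2$ and small $s$ we obtain a smooth $q_2$, supported in some annulus $\{1<|u|<\lambda\}$, with $\partial_{11}q_2,\partial_{22}q_2\ge-\frac12$. Then
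\[
\psi(u)=\tfrac12|u|^2+\sum_{k\ge0}\lambda^{2k}q_2(\lambda^{-k}u)
\]
is a well function with centres $\lambda^kb_j$, for small $\ell$. On the well of $p$,
\[
\nabla\psi(u)-4\ii u=(\Psi_p-4\ii)(u-p),\qquad\|(\Psi_p-4\ii)^{-1}\|\le1.
\]

Given $z=(u,y)$, put $w=y-4\ii u$, and let $R$ be the least power of $\lambda$ with $\ell R\ge5\ip z$. There are points $a_j$ with $|a_j-Rb_j|\le|w|\le\ell R$ and $\nabla\psi(a_j)=w+4\ii a_j$. In particular $F(a_j,w+4\ii a_j)=0$. So it suffices to bring $u$ to $\{a_1,\dots,a_4\}$ by a martingale that moves parallel to the axes and is bounded by $CR$.

The horizontal lines through $a_1,a_3$ and the vertical lines through $a_2,a_4$ bound a rectangle containing $u$. Move horizontally until a side is reached, and then vertically until a corner is reached. Each corner lies on an axis-parallel segment between an adjacent corner and one of the $a_j$. Its distances to both ends are in $[\frac32R,\frac52R]$. Run along this segment until an end is hit, and repeat if that end is a corner. Each run ends at some $a_j$ with probability at least $\frac38$, so the procedure stops almost surely.
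\end{proof}

Fix $\psi$ and $F$ from Lemma \ref{models}. Given $Q$ as in (\ref{att}), define the linear space
\[
\Lambda=\{(G\nu,\zeta):\nu\in\Oc,\ \zeta\in L_2(K,\R^2),\ Q\nu+G^*\zeta=0\}.
\]
A \emph{$\Lambda$-increment} is an integral $M=\int_0^\infty\theta\,dW$ with $\theta$ progressive, square-integrable and $\Lambda$-valued. For $\gamma>0$ put
\[
\widehat F(z)=\inf\{\E F(z+M)+\gamma\E|M|^2:M\text{ is a $\Lambda$-increment}\}.
\]
Then $0\le\widehat F\le F$. By (\ref{lip}), $\widehat F$ is an infimum of continuous functions, so it is upper semicontinuous.

\begin{lemma}\label{decrease}
One can choose $Q$ and $\kappa,\gamma>0$ such that
\begin{equation}\label{pos}
Q+\tfrac12G^*G\ge\kappa,\qquad Q+G^*\nabla^2\psi(u)G\ge\kappa\quad(u\in\R^2),
\end{equation}
and $\widehat F(z)<F(z)$ for every $z\notin\mathcal K$.
\end{lemma}
\begin{proof}
In both cases (I) and (II), for some $\kappa>0$,
\[
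\ip{\nabla^2\psi(u)G\nu,G\nu}_2\ge\tfrac12\|G\nu\|_2^2\ge4\kappa|\nu|^2\qquad(\nu\in N).
\]
By (\ref{att}) and (\ref{young}), the inequalities (\ref{pos}) hold for all small $\delta$.

Next we approximate $\theta_j=(G\nu_j,\zeta_j)$ by elements of $\Lambda$. Put
\[
\sigma=\zeta_j-G\nu_j,\qquad\nu^\delta=-(Q+G^*G)^{-1}G^*\sigma,\qquad\theta_j^\delta=(G\nu^\delta,G\nu^\delta+\sigma)\in\Lambda.
\]
By (\ref{pos}), $\nu^\delta$ is bounded as $\delta\to0$, and it minimizes $\ip{Q\nu,\nu}+\|G\nu+\sigma\|_2^2$. Comparison with $\nu_j$ gives
\[
\delta^{-1}|P_{N^\perp}\nu^\delta|^2+\|G(\nu^\delta-\nu_j)+\zeta_j\|_2^2\le\|\zeta_j\|_2^2+O(\delta).
\]
Hence $P_{N^\perp}\nu^\delta\to0$. Expanding the square and using (\ref{limitmove}), we get $G(\nu^\delta-\nu_j)\to0$. So $\theta_j^\delta\to\theta_j$.

Replace $\theta_j$ by $\theta_j^\delta$ in the increments of Lemma \ref{models}, keeping the processes $\alpha_j$. Since $\sum_j\E\int\alpha_j\,dt\le\E|M|^2$, this changes $M$ by $o(1)\ip z$ in $L^2$, uniformly in $z$. By (\ref{lip}) we can fix $\delta$, and with it $Q$, so that every $z$ has a $\Lambda$-increment with $\E F(z+M)\le\frac12\ip z^2$ and $\E|M|^2\le C\ip z^2$. Take $\gamma=\min\{1,1/(4C)\}$. Then $\widehat F(z)\le\frac34\ip z^2$, which settles all points where $F(z)=\ip z^2$.

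Now let $z\notin\mathcal K$ and $F(z)<\ip z^2$. Then $f_p(z)<1$ for some $p$, and $\varrho(z)\ne0$. Take a unit vector $k\in K$ and put
\[
\sigma=\frac{\varrho(z)}{|\varrho(z)|}\otimes k,\qquad\nu=-(Q+G^*\Psi_pG)^{-1}G^*\sigma,\qquad\theta=(G\nu,\Psi_pG\nu+\sigma)\in\Lambda.
\]
Since $Q+G^*\Psi_pG\ge\frac12G^*G$, we have $\|G\nu\|_2\le2$, and so $\|\theta\|_2^2\le13\Theta^2$. Let $\tau$ be the exit time of $z+\theta W(t)$ from a small closed ball about $z$ contained in $\{f_p<1,\ \varrho\ne0\}$. Then $0<\E\tau<\infty$. Put $M=\theta W(\tau)$.

Before time $\tau$, the process $|\varrho(z+\theta W(t))|$ is a standard Brownian motion. The argument of the logarithm in $f_p$ is at most $\mathrm e$, so that term has It\^o drift at most $-50\,\mathrm e^{-2}(\ell|p|)^{-2}$. Bound the other term of $f_p$ by using the distance to the fixed point of $\Bb(p,\ell|p|)$ nearest to the initial $u$. This bound is exact at time $0$ and has drift at most $4(\ell|p|)^{-2}$. Since $50\,\mathrm e^{-2}>6$,
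\[
\E F(z+M)+\gamma\E|M|^2\le F(z)-16\Theta^2\ell^{-2}\E\tau+13\Theta^2\E\tau<F(z).\qedhere
\]
\end{proof}

Let $\varepsilon$ and $\Gamma$ correspond to the chosen $Q$ in (\ref{att}). The terminal cost in part (ii) will be
\begin{equation}\label{phi}
\phi(x)=\tfrac12\ip{\Gamma x,x}+\varepsilon\psi(\pi x).
\end{equation}
It depends only on $D$ and has the stated regularity. By (\ref{pos}) it is a Legendre cost, with $c=\min\{1,\varepsilon\kappa\}$.

We now bring in $A$ and $B$. Put $\Gamma_1=\Gamma+\varepsilon\pi^*\pi$, so that $2+D^*\Gamma_1D=\varepsilon(Q+G^*G)\ge c$. By the It\^o isometry, $L_0^*\Gamma_1L_0$ acts pointwise as $D^*\Gamma_1D$. Lemma \ref{short} therefore gives $T_0>0$ such that
\begin{equation}\label{N}
\mathcal N:=2+L^*\Gamma_1L\ge c/2\quad\text{on }\mathcal U,\qquad T\le T_0.
\end{equation}
Fix $T\le T_0$ and $x_0$. For $\eta\in L^2(\Omega,\mathcal F_T;\R^2)$ define the continuous affine maps
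\begin{gather*}
\nu[\eta]=-\mathcal N^{-1}L^*(\Gamma_1S(T)x_0+\varepsilon\pi^*\eta),\\
u[\eta]=\pi X^{\nu[\eta]}(T),\qquad z[\eta]=(u[\eta],u[\eta]+\eta).
\end{gather*}
The control $\nu=\nu[\eta]$ satisfies $2\nu+L^*(\Gamma_1X^\nu(T)+\varepsilon\pi^*\eta)=0$. If $\varrho(z[\eta])=0$, the expression in parentheses equals $\nabla\phi(X^\nu(T))$. So by (\ref{ext}),
\begin{equation}\label{crit}
z[\eta]\in\mathcal K\ \text{ a.s.}\quad\Longrightarrow\quad\nu[\eta]\text{ is an extremal.}
\end{equation}

\begin{lemma}\label{correct}
Let $M=(M',M'')=\int_s^T\theta\,dW$, with $\theta$ progressive, square-integrable and $\Lambda$-valued. Put $\xi=M''-M'$. Then
\[
\|z[\eta+\xi]-z[\eta]-M\|\le C\,r(T-s)\|M\|,
\]
where $C$ does not depend on $s$, $\eta$ or $\theta$.
\end{lemma}
\begin{proof}
Extend $\theta$ by zero to $[0,s)$, and write $\theta=(Gv,\zeta)$ with $Qv+G^*\zeta=0$. Then $v=-(Q+G^*G)^{-1}G^*(\zeta-Gv)$ is a bounded linear function of $\theta$. So $v\in\mathcal U$ and $\|v\|\le C\|M\|$.

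Put $\Phi=\Gamma_1L_0v+\varepsilon\pi^*\xi$. The It\^o isometry gives
\[
2v+L_0^*\Phi=\varepsilon(Q+G^*G)v+\varepsilon G^*(\zeta-Gv)=0.
\]
Therefore
\begin{equation}\label{resid}
\mathcal Nv+\varepsilon L^*\pi^*\xi=L^*\Gamma_1(L-L_0)v+(L-L_0)^*\Phi.
\end{equation}
For $w\in\mathcal U$, the variable $(L-L_0)(w1_{[0,s]})$ is $\mathcal F_s$-measurable, while $\E[\Phi|\mathcal F_s]=0$. Thus
\[
\E\ip{\Phi,(L-L_0)w}=\E\ip{\Phi,(L-L_0)(w1_{[s,T]})}.
\]
By Lemma \ref{short}, both terms on the right of (\ref{resid}) have norm at most $Cr(T-s)\|M\|$. By (\ref{N}), the same is true of $\nu[\eta+\xi]-\nu[\eta]-v$. Apply $\pi L$, and use Lemma \ref{short} once more together with $\pi L_0v=M'$.
\end{proof}

\begin{lemma}\label{iterate}
For every $a\in\R^2$ there is $\eta\in L^2(\Omega,\mathcal F_T;\R^2)$ with $\E\eta=a$ and $z[\eta]\in\mathcal K$ a.s.
\end{lemma}
\begin{proof}
We first prove the following claim. Given $\eta$, $s_0<T$ and $\beta>0$, there is a stochastic integral $\xi$ over a compact subinterval of $(s_0,T)$ such that
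\begin{equation}\label{step}
\E F(z[\eta+\xi])+\tfrac\gamma2\|\xi\|^2\le\E\widehat F(z[\eta])+\beta.
\end{equation}

Since $\mathcal F_{T-}=\mathcal F_T$, there are times $s_0<s_1<s_2<\dots\uparrow T$ and finitely valued $\mathcal F_{s_n}$-measurable variables $z_n$ with $z_n\to z[\eta]$ in $L^2$. For each value of $z_n$, choose a $\Lambda$-increment that comes within $\beta/2$ of the infimum defining $\widehat F$.

These increments can be realized on $[s_n,s_{n+1}]$. Indeed, let $\varsigma:[s_n,s_{n+1})\to[0,\infty)$ be an increasing $C^1$ diffeomorphism. The formula $\widetilde W(\varsigma(t))=\int_{s_n}^t\sqrt{\varsigma'}\,dW$ defines a cylindrical Wiener process independent of $\mathcal F_{s_n}$. Build the increments from $\widetilde W$. Their integrands with respect to $W$ remain in the linear space $\Lambda$.

Selecting among them according to the value of $z_n$, we obtain $M_n$ with
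\[
\E F(z_n+M_n)+\gamma\|M_n\|^2\le\E\widehat F(z_n)+\beta/2.
\]
In particular $(M_n)$ is bounded in $L^2$. Put $\xi_n=M_n''-M_n'$, so that $\|\xi_n\|^2\le2\|M_n\|^2$. Lemma \ref{correct} shows that $z[\eta+\xi_n]-z_n-M_n\to0$ in $L^2$. By (\ref{lip}),
\[
\E F(z[\eta+\xi_n])-\E F(z_n+M_n)\to0.
\]
Upper semicontinuity of $\widehat F$ and uniform integrability of $\ip{z_n}^2$ give $\limsup\E\widehat F(z_n)\le\E\widehat F(z[\eta])$. So $\xi=\xi_n$ satisfies (\ref{step}) for large $n$.

Now start from $\eta_0=a$. Apply the claim repeatedly, with $\beta=2^{-k}$ and successive disjoint time intervals, to obtain $\eta_{k+1}$ from $\eta_k$. Summing (\ref{step}) gives
\[
\sum_{k\ge0}\Big(\E(F-\widehat F)(z[\eta_k])+\tfrac\gamma2\|\eta_{k+1}-\eta_k\|^2\Big)\le\E F(z[a])+2.
\]
The differences $\eta_{k+1}-\eta_k$ are centred and mutually orthogonal. Hence $\eta_k$ converges in $L^2$ to some $\eta$ with $\E\eta=a$. The function $F-\widehat F$ is nonnegative and lower semicontinuous. Fatou's lemma along an almost surely convergent subsequence gives $(F-\widehat F)(z[\eta])=0$ a.s. By Lemma \ref{decrease}, $z[\eta]\in\mathcal K$ a.s.
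\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
(i) Apply (\ref{leg}) to the controls in (E2). This gives
\[
\ip{\nabla^2\phi(x)h,h}\ge-(2-c)|h|_V^2\qquad(x\in H,\ h\in V).
\]
Let $v\in\mathcal U$. By (E1) and the It\^o isometry in $V$, we have $L_0v\in V$ a.s.\ and $\E|L_0v|_V^2\le\|v\|^2$. Together with Lemma \ref{short}, this yields, for $T\le1$ and every $\nu\in\mathcal U$,
\[
2\|v\|^2+\E\ip{\nabla^2\phi(X^\nu(T))Lv,Lv}\ge(c-Cr(T))\|v\|^2,
\]
with $C$ independent of $T$, $x_0$ and $\nu$. For small $T$, the continuous functional $J$ is therefore strongly convex. It has a unique minimizer, which is the only solution of (\ref{ext}).

(ii) Take $\phi$ from (\ref{phi}) and $T_0\le1$ as in (\ref{N}). We shall decrease $T_0$ independently of $x_0$, and take $c_1=c/4$.

With $x=S(T)x_0$, It\^o's formula and (\ref{leg}) give
\[
\|\nu\|^2+\E\phi(x+L_0\nu)\ge\phi(x)+\tfrac c2\|\nu\|^2.
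\]
Replacing $L_0$ by $L$ changes the left side by at most $Cr(T)\|\nu\|(1+|x|+\|\nu\|)$. This proves (a) for small $T_0$.

For $a\in\R^2$, take $\eta$ from Lemma \ref{iterate} and put $\nu_a=\nu[\eta]$. By (\ref{crit}), $\nu_a$ is an extremal. With $u=\pi X^{\nu_a}(T)$ we have
\[
a=\E\eta=\E[\nabla\psi(u)-u].
\]
So $\nu_a$ determines $a$, and $|a|\le(\Theta+1)\|u\|\le C(|x_0|+\|\nu_a\|)$. Now (b) follows from (a).

Almost surely $u$ lies in a well, and so $\nabla^2\phi(X^{\nu_a}(T))\ge\Gamma_1$. Hence (\ref{second}) follows from (\ref{N}). Finally, along an extremal the left side of (\ref{peng}) equals $|v|^2+\frac12\ip{P(t)Dv,Dv}_2$. By (\ref{leg}) and the definition of $r$, this is at least $(\frac c2-Cr(T))|v|^2$. This proves (c) for small $T_0$.
\end{proof}

\end{document}
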